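# Neural indices that can govern the decision times of a Poisson observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In visual search, mean decision time is roughly inversely proportional to a dissimilarity index computed from neuronal firing rates, and the decision times for different image pairs resemble rescaled copies of one Gamma distribution. Which indices can govern a decision time in this way? We consider an observer who sees independent Poisson spike trains, is not told their rate vector $R$, and may use any stopping rule. We ask for laws that hold exactly on an open set of rate vectors. If the decision time, less a constant dead time, forms a scale family with nonconstant speed $\varphi(R)$, then $\varphi(R)=(c+w\cdot R)^\rho$ with $c\ge0$, $w\ge0$ and $\rho>1/2$. Such a speed is attainable if and only if $c>0$ when $\rho<1$ and the dead time is positive when $\rho>1$. We also show that a continuous index, homogeneous of degree one, can determine a nonconstant decision time distribution of any form only if it is a nonnegative weighted sum of the rates. This excludes the $L^1$ distance, relative entropy, Chernoff entropy, and the index derived from active sequential hypothesis testing. The Gamma model remains impossible for all four when only correct trials are retained.

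## I. Introduction

The reader may like to try the following design tasks. In each, one watches Poisson spike trains of unknown rates and must stop at a positive, finite time $\tau$. Clocks and coin tosses are allowed. The stated product must have the same distribution whatever the rates are.

- Task 1: one neuron of rate $R$, and the product $\tau R$.
- Task 2: two neurons of rates $R_1\ne R_2$, and the product $\tau|R_1-R_2|$.
- Task 3: one neuron, and the product $\tau(1+R)^{2/3}$.
- Task 4: one neuron, and the product $\tau(1+R)^{1/2}$.

Stopping at the first spike solves Task 1. We shall see that Task 3 also has a solution, and that Tasks 2 and 4 have none.

These tasks arise from the analysis by Vaidhiyan, Arun and Sundaresan [1] of the experiments of Sripati and Olson [2]. Human subjects searched for one oddball image among five identical distractors, and each image was represented by the firing rates that it elicited in monkey inferotemporal cortex. Two findings of [1] concern us.

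1. The reciprocal of the mean decision time was highly correlated with each of four indices of the firing rates: the $L^1$ distance, relative entropy, Chernoff entropy, and an index $\tilde D$ derived from active sequential hypothesis testing (ASHT).
2. The standard deviation of the decision time was about $0.61$ times its mean. A Gamma distribution of shape $2.7$ fitted the correct trials for most image pairs.

Together these suggest two hypotheses about an index $\varphi$, of which the second is the stronger.

> $(H1)$ The distribution of the decision time depends on the firing rates only through $\varphi$.
>
> $(H2)$ After a constant dead time is subtracted, the decision time multiplied by $\varphi$ has a fixed distribution.

The Gamma equality of means tests in [1] are tests of a version of $(H2)$ on correct trials.

The ASHT observer of [1] knows both firing rate vectors in advance. Such an observer can produce any distribution of decision times by waiting. As [1] points out, however, the subjects had to learn about the images during the search. This leads to our question.

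> If one stopping rule must serve for all firing rates, which indices can satisfy $(H1)$ or $(H2)$?

We impose no optimality or accuracy requirement on the rule. Even so, $(H2)$ forces a nonconstant index to be a power $(c+w\cdot R)^\rho$ with $c\ge0$ and $w\ge0$. Table I shows which powers occur.

**Table I. Attainability of the speed $(c+w\cdot R)^\rho$, for $c\ge0$, $w\ge0$, $w\ne0$**

| Exponent | No dead time | Positive dead time |
|---|---|---|
| $\rho\le 1/2$, $\rho\neq0$ | never | never |
| $1/2<\rho<1$ | exactly when $c>0$ | exactly when $c>0$ |
| $\rho=1$ | always | always |
| $\rho>1$ | never | always |

*Prior work on decision time distributions.* Vaidhiyan and Sundaresan [3] studied oddball search with unknown Poisson rates. Their results concern the growth of the mean delay as the error tolerance vanishes.

Rescaling of response time distributions is known as the scalar property [4], and a linear relation between mean and standard deviation is widely observed [5]. A mean of the form $t_0+kI^{-\rho}$ in the stimulus intensity $I$ is Piéron's law [6]. Poisson counter models [7], [8] prescribe a mechanism and derive its decision times. Closest in purpose is the work of Pardo-Vazquez et al. [9]. They argued in the reverse direction, from rescaling under changes of overall intensity to constraints on the mechanism, within a class of continuous Markov accumulators. We allow every stopping rule and let all the rates vary.

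In statistics, the question of which functions of a parameter can determine the power of a test goes back to Dantzig [10]. Linnik [11] and Palamodov [12] studied such "verifiable" functions, chiefly for normal samples, by continuing the power function to complex parameters. We borrow that idea. Our constructions are related to Bernoulli factories [13], [14], where positivity of expansion coefficients decides what can be simulated. We know of no earlier classification of the speeds of Poisson stopping times.

*Our contribution.* The following results concern exact laws on an open set of rates.

- We find all indices that satisfy $(H2)$, with no regularity assumption on the index or on the distribution (Theorem 6). The scalar property thus forces Piéron's law in a linear readout of the rates, with exponent greater than $1/2$.
- We construct a stopping rule for every exponent between $1/2$ and $1$ and every positive offset $c$ (Proposition 5).
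- Among continuous indices that are homogeneous of degree one, we show that only nonnegative linear forms satisfy $(H1)$ nontrivially (Theorem 3).
- We show that Gamma decision times of a fixed shape force an affine index, even if error trials are discarded (Proposition 7). None of the four indices of [1] is therefore compatible with the Gamma model, for an observer who is not told the rates (Corollary 10).

*Organisation.* Section II presents the model and the general results. Section III applies them to visual search, and Section IV discusses their scope. The longer proofs are in Appendices A to D.

## II. The Poisson Observer Abstraction

### A. The Model

*1) The model description.* Let $R\in(0,\infty)^n$. Under $P_R$, the components of $N=(N_1,\dots,N_n)$ are independent Poisson processes with rates $R_1,\dots,R_n$. There is also an independent random seed whose law does not depend on $R$. Let $\mathcal F_t$ be generated by the seed and by $N$ on $[0,t]$.

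A *policy* is a stopping time $\tau$ of this filtration. The same $\tau$ is used for every $R$. To describe the selection of correct trials, we allow an event $V\in\mathcal F_\tau$ with $V\subset\{\tau<\infty\}$ and $P_R(V)>0$. Trials in $V$ are called *valid*.

Throughout, $U\subset(0,\infty)^n$ is nonempty, open and connected. An *index* is a function $\varphi:U\to(0,\infty)$. Inequalities between vectors are componentwise.

*2) Assumptions.* We use the following assumptions one at a time.

**(I)** The index is continuous, and $\varphi(\lambda R)=\lambda\varphi(R)$ whenever $R$ and $\lambda R$ lie in $U$.

**(II)** There are a policy $\tau$, a dead time $t_0\ge0$, and a distribution function $F$ with $F(0)=0$ and $F(\infty)=1$, such that
$$
P_R(\tau\le t_0+t)=F(t\varphi(R)),\qquad t\ge0,\ R\in U. \tag{1}
$$

Assumption (I) says that the index has the units of a rate. Any other nonzero degree of homogeneity reduces to this one by taking a power. Assumption (II) is $(H2)$. The observer may collect spikes during the dead time. A pure motor delay that has already been subtracted corresponds to $t_0=0$.

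### B. Results on the Model

*1) Probabilities as entire functions.* For $z\in\mathbb C^n$, write $\Lambda(z)=\sum_m(|z_m|-\operatorname{Re}z_m)$. Let $\mathcal E$ be the class of entire functions $f$ of one variable that satisfy
$$
|f(z)|\le C e^{a(|z|-\operatorname{Re}z)}
$$
for some positive constants $C$ and $a$.

**Lemma 1.** *Let $Y$ be bounded and $\mathcal F_t$-measurable. Then $G(R)=E_R[Y]$ extends to an entire function on $\mathbb C^n$, and*
$$
|G(z)|\le \|Y\|_\infty\, e^{t\Lambda(z)}. \tag{2}
$$
*If $Y\ge0$, then $e^{t\sum_m z_m}G(z)$ has nonnegative Taylor coefficients. For vectors $R,v\ge0$, the function $z\mapsto G(R+zv)$ belongs to $\mathcal E$.*

*Proof.* Given $N(t)=k$, the joint law of the seed and the spike times in $[0,t]$ does not depend on $R$. Put $a_k=E[Y\mid N(t)=k]$. Then
$$
G(z)=\sum_k a_k\prod_m e^{-tz_m}\frac{(tz_m)^{k_m}}{k_m!},
$$
which gives (2) and the sign of the coefficients. The last assertion follows from $\Lambda(R+zv)\le\|v\|_1(|z|-\operatorname{Re}z)$. ∎

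The class $\mathcal E$ admits very little symmetry.

**Lemma 2.** *Let $f\in\mathcal E$ be nonconstant.*

*(a) The function $f$ is unbounded on the real axis.*

*(b) There are no $z_0\in\mathbb C$ and root of unity $\omega\ne1$ such that $f(z_0+\omega z)\equiv f(z_0+z)$.*

*(c) If $f=K\circ\Phi$, where $K$ and $\Phi$ are entire and $K$ is bounded on $(0,\infty)$, then $\Phi$ is a polynomial of degree one.*

Appendix A has the proof.

*2) The converse for homogeneous indices.* We begin with $(H1)$.

**Theorem 3.** *Assume (I).*

*(a) Suppose that, for some $t<\infty$ and $E\in\mathcal F_t$, the probability $P_R(E)$ is a nonconstant function of $\varphi(R)$ on $U$. Then $\varphi(R)=w\cdot R$ on $U$ for some $w\ge0$.*

*(b) Suppose that the conditional law of $\tau$ given $V$ is a nonconstant function of $\varphi(R)$ on $U$. Then, near each point of $U$, some positive integer power of $\varphi$ is a rational function.*

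*Proof.* In (a), put $M(R)=P_R(E)$. In (b), put $G_t(R)=P_R(V,\tau\le t)$. By Lemma 1, $G_{t'}$ is positive on the whole orthant for large $t'$. Since $P_R(\tau\le t\mid V)=\lim_{t'\to\infty}G_t(R)/G_{t'}(R)$, some ratio $M=G_t/G_{t'}$ with $t<t'$ is nonconstant on $U$.

In both cases $M$ is real-analytic on the orthant, takes values in $[0,1]$, and is a function of $\varphi$ on $U$. By analyticity it is nonconstant on every open set.

Fix $R^0\in U$ and define $K(x)=M(xR^0/\varphi(R^0))$. This function is meromorphic on $\mathbb C$. It is bounded for $x>0$, so it has a Taylor series $\sum_j k_jx^j$ at zero. For $R$ near $R^0$, the vector $\varphi(R)R^0/\varphi(R^0)$ lies in $U$ and has the same index as $R$. Hence $M(R)=K(\varphi(R))$, and $K$ is nonconstant. It follows that, for $R$ near $R^0$,
$$
M(\lambda R)=K(\lambda\varphi(R)), \tag{3}
$$
first for $\lambda$ near $1$ and then for all $\lambda$ by continuation.

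Expand (3) at $\lambda=0$. In (a), the coefficients on the left are polynomials in $R$. In (b), they are rational functions of $R$, obtained by dividing two power series. The division is valid throughout the orthant because the lowest homogeneous part of $G_{t'}$ has nonnegative coefficients. The coefficients on the right are $k_j\varphi(R)^j$. This proves (b).

To finish (a), note that $K\in\mathcal E$. By Lemma 2(b), the set $\{j\ge1:k_j\ne0\}$ has greatest common divisor $1$. Thus, near $R^0$, the index is a product of integer powers of polynomials, and so is rational. A rational function with a polynomial power is a polynomial. By homogeneity, $\varphi(R)=w\cdot R$ near $R^0$, and therefore $M(z)=K(w\cdot z)$ on $\mathbb C^n$.

Some entry of $w$ is positive. If another were negative, $w\cdot R$ would take every real value on the orthant. Then $K$ would be bounded on the real axis, contrary to Lemma 2(a). So $w\ge0$. Since $U$ is connected, the same $w$ serves throughout. ∎

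Every nonzero $w\ge0$ occurs in (a). Scale $w$ so that its entries are at most $1$, keep each spike of $N_m$ with probability $w_m$, and merge the retained spikes. We call the result the *pooled train*. It is Poisson with rate $w\cdot R$.

Theorem 3 is a feature of Poisson noise. For two standard Brownian motions with vector drifts, the time at which their difference leaves a ball centred at the origin has a law that depends only on the Euclidean distance between the drifts.

*3) The converse for scale families.* We now drop homogeneity and continuity.

**Proposition 4.** *Assume (II), with $\varphi$ nonconstant. Then*
$$
\varphi(R)=(c+w\cdot R)^\rho,\qquad c\ge0,\quad w\ge0,\quad w\ne0, \tag{4}
$$
*and one of the following holds:*

*(i) $\rho=1$;*

*(ii) $1/2<\rho<1$ and $c>0$;*

*(iii) $\rho>1$ and $t_0>0$.*

The proof is in Appendix B. Its main step shows that $u\mapsto F(e^u)$ extends to an entire function with an imaginary period. That period determines $\rho$.

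*4) Achievability.*

**Proposition 5.** *Let $t_0\ge0$, and let $\varphi$ have the form (4) with (i), (ii) or (iii). Then there are a policy and a distribution $F$ of finite mean for which (1) holds on all of $(0,\infty)^n$.*

*Proof.* A constant factor in $\varphi$ can be absorbed into $F$, so assume $\max_m w_m\le1$. Merge the pooled train with an internal Poisson clock of rate $c$, and let $\sigma$ be the time of the first event. Then $(c+w\cdot R)\sigma$ is a unit exponential variable.

In case (i), take $\tau=t_0+\sigma$. In case (iii), take $\tau=t_0+t_0^{1-\rho}\sigma^\rho$. This is a stopping time because it is a function of $\sigma$ that is never smaller than $\sigma$.

Case (ii) uses a policy whose stopping hazard depends on both the elapsed time and the pooled count. It is constructed in Appendix C. ∎

*5) The characterisation.* The two propositions give our main result.

**Theorem 6.** *Fix $t_0\ge0$ and a nonconstant index $\varphi$ on $U$. There are a policy and a distribution $F$ satisfying Assumption (II) with dead time $t_0$ if and only if $\varphi$ has the form (4) and one of (i), (ii), (iii) holds.*

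Whenever $F$ has a finite mean $k$, it follows that $E_R[\tau]=t_0+k(c+w\cdot R)^{-\rho}$.

*6) Gamma decision times on valid trials.* Discarding trials gives the observer more freedom, since $P_R(V)$ need not be entire. For the Gamma family, the index is still forced to be affine.

**Proposition 7.** *Fix $s>0$ and $t_0\ge0$. Suppose that, for every $R\in U$, the conditional law of $\tau-t_0$ given $V$ is Gamma with shape $s$ and rate $\varphi(R)$. Then $\varphi(R)=c+w\cdot R$ with $c\ge0$ and $w\ge0$. If also $P_R(V)=1$ on $U$ and $\varphi$ is nonconstant, then $s$ is an integer.*

*Proof.* Fix $h>0$. For $j\ge1$, put
$$
B_j(R)=E_R\big[(\tau-t_0)^{1-s};\ V,\ jh<\tau-t_0\le(j+1)h\big].
$$
By Lemma 1, $B_j$ is entire and $|B_j(z)|\le C_h\,j\,e^{(t_0+(j+1)h)\Lambda(z)}$. On $U$, the Gamma density gives $B_1>0$ and $B_{j+1}=B_1e^{-jh\varphi}$.

By continuation, $M_h=B_2/B_1$ satisfies $M_h^j=B_{j+1}/B_1$ wherever $B_1\ne0$ in $\mathbb C^n$. Taking $j$th roots and letting $j\to\infty$, we get
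$$
|M_h(z)|\le e^{h\Lambda(z)}.
$$
By Riemann's extension theorem, $M_h$ is entire. It equals $e^{-h\varphi}$ on $U$.

Thus $M_1=(M_{1/\ell})^\ell$ for every positive integer $\ell$, and so $M_1$ has no zeros. Consequently $\varphi$ extends to an entire function with $-\operatorname{Re}\varphi\le\Lambda$. The Borel–Carathéodory inequality shows that $\varphi$ is affine. Since $\Lambda$ vanishes on the orthant, $\varphi$ is nonnegative there, and its coefficients are nonnegative.

If $P_R(V)=1$ and $w\ne0$, Lemma 1 applied to $\{\tau\le t_0+1\}$ shows that the Gamma distribution function extends to an entire function. It behaves like a multiple of $x^s$ at zero, so $s$ is an integer. ∎

### C. Discussion on Assumption (II)

Assumption (II) prescribes a whole distribution, exactly, on an open set. The next result shows what happens when these demands are relaxed. Part (a) uses successive approximation from below, in the manner of [13]. Part (c) is a change of measure argument of the kind used by Farrell [15].

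**Proposition 8.**

*(a) Let $\varphi$ be continuous and positive on a compact set $\mathcal K\subset(0,\infty)^n$. Some policy has $E_R[\tau]=1/\varphi(R)$ for all $R\in\mathcal K$.*

*(b) If (1) holds with $t_0=0$ at just two vectors $R\le R'$, then $\varphi(R)\le\varphi(R')$.*

*(c) Fix $R\in(0,\infty)^n$, $v\in\mathbb R^n$ and a policy. Suppose that, under $P_{R+\delta v}$, the mean $m_\delta$ of $\tau$ is finite and tends to infinity as $\delta\downarrow0$, and the variance is at most $Cm_\delta^2$. Then $\limsup_{\delta\downarrow0}\delta^2m_\delta=\infty$.*

*Proof.* (a) Choose $0<\epsilon<\min_{\mathcal K}1/\varphi$ and put $f_0=1/\varphi-\epsilon$. Given a positive continuous $f_{j-1}$ on $\mathcal K$, extend it to a bounded, continuous, nonnegative function on $\mathbb R^n$. For large $t_j\ge\epsilon$, the mean of $Y_j=\frac12f_{j-1}(N(t_j)/t_j)$ lies between $\frac14f_{j-1}$ and $\frac34f_{j-1}$ throughout $\mathcal K$. Put $f_j(R)=f_{j-1}(R)-E_R[Y_j]$. Then $\sum_jE_R[Y_j]=f_0(R)$.

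With probability $\pi_j=\epsilon2^{-j}/t_j$, stop at time $t_j+Y_j/\pi_j$. With the remaining probability, stop at once. The mean stopping time is $\epsilon+f_0$.

(b) The nonnegative coefficients in Lemma 1 give
$$
P_{R'}(\tau\le t)\ge e^{-t\|R'-R\|_1}P_R(\tau\le t).
$$
Suppose $\theta=\varphi(R')/\varphi(R)<1$. Then $F(\theta x)\ge e^{-Cx}F(x)$ for a constant $C$ and all $x>0$. Iteration gives $F(0+)\ge e^{-Cx/(1-\theta)}F(x)$, which is positive for large $x$. This contradicts $F(0)=0$.

(c) Suppose that $\delta^2m_\delta$ stays bounded, and put $\eta=1/(8(1+C))$. By the Paley–Zygmund and Markov inequalities, the event $A_\delta=\{m_\delta/2<\tau\le m_\delta/\eta\}$ has probability at least $\eta$ under $P_{R+\delta v}$. Apply the Cauchy–Schwarz inequality to the likelihood ratio at time $m_\delta/\eta$:
$$
\eta^2\le P_R(A_\delta)\exp\Big(\frac{\delta^2m_\delta}{\eta}\sum_i\frac{v_i^2}{R_i}\Big).
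$$
So $P_R(A_\delta)$ is bounded away from zero. But $m_\delta\to\infty$, so infinitely many of these events can be chosen disjoint, a contradiction. ∎

## III. Back to Visual Search

Let there be $W\ge3$ locations and $d$ neurons. The oddball image elicits rates $x\in(0,\infty)^d$, and the distractor elicits rates $y\ne x$. The subject sees the spike trains of the location currently in focus. A *search rule* may use the past observations, a clock and randomisation to move the gaze, to stop, and to answer. Time may be slotted or continuous, and saccades may take time. The rule is not given $x$ or $y$.

This fits Section II with $n=2d$ and $R=W(x,y)$. Let the seed select the oddball location and give every spike an independent, uniformly chosen location. Display a spike of the first $d$ trains if its location is the oddball's. Display a spike of the last $d$ trains if its location is not the oddball's. Each location then carries independent Poisson trains with the required rates. Every search rule defines a policy, and we take $V$ to be the event of a correct answer. The factor $W$ affects none of our conclusions.

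Write
$$
a=\sum_m\Big(x_m\log\frac{x_m}{y_m}-x_m+y_m\Big),
$$
and let $b$ be the same expression with $x$ and $y$ exchanged. Up to constant factors, the four indices of [1] are $\|x-y\|_1$, the relative entropy $a$, the Chernoff entropy
$$
\mathcal C=\max_{0\le\sigma\le1}\sum_m\big(\sigma x_m+(1-\sigma)y_m-x_m^\sigma y_m^{1-\sigma}\big),
$$
and the ASHT index
$$
\tilde D=\begin{cases}\dfrac{(W-2)ab}{(W-1)a+(W-3)b}&\text{if }a>b/(W-1),\\[2mm] \dfrac{b}{W-1}&\text{otherwise.}\end{cases}
$$
All four satisfy Assumption (I).

**Proposition 9.** *No positive integer power of $a$, $\mathcal C$ or $\tilde D$ is a rational function on a nonempty open set.*

Appendix D has the proof.

**Corollary 10.** *Fix a search rule, one of the four indices, and a nonempty open set $O$ of pairs $(x,y)$ with $x\ne y$.*

*(a) If the law of the decision time is a function of the index on $O$, then it is constant on $O$. The same holds for the probability of a correct answer by any fixed deadline.*

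*(b) For $a$, $\mathcal C$ and $\tilde D$, the same holds for the law of the decision time on correct trials. It holds for $L^1$ if $O$ contains two pairs whose sign vectors $\operatorname{sgn}(x-y)$ have no zero entry and are neither equal nor opposite.*

*(c) There is no $t_0\ge0$ such that, on correct trials and throughout $O$, the time $\tau-t_0$ is Gamma with a common shape and with mean inversely proportional to the index.*

*(d) Fix $y$ and $v\ne0$, and let $x=y+\delta v$. As $\delta\downarrow0$, the mean decision time over all trials cannot stay within constant factors of the reciprocal index while the ratio of standard deviation to mean stays bounded.*

*Proof.* None of the indices is affine with nonnegative coefficients on an open set. For $L^1$ this holds because its linear pieces have coefficients of both signs, and for the others it follows from Proposition 9. Theorem 3(a) and Proposition 7, applied on a ball in $O$, now give (a) and (c). In (a), constancy extends from the ball by Lemma 1.

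For (b), suppose that the conditional law is a nonconstant function of the index on $O$. The first paragraph of the proof of Theorem 3 supplies a ratio $M$ that is a function of the index and is nonconstant on every ball. For $a$, $\mathcal C$ and $\tilde D$, Theorem 3(b) then contradicts Proposition 9. For $L^1$, the gradient of $M$ is parallel to one fixed vector near the first pair and to a linearly independent vector near the second. By analyticity both relations hold everywhere. Hence $M$ is constant, a contradiction.

For (d), each index tends to zero with $\delta$ and is at least a positive multiple of $\delta^2$. Indeed $a$, $b$ and $2\mathcal C$ are all at least $\sum_m(\sqrt{x_m}-\sqrt{y_m})^2$, and $\tilde D\ge\min(a,b)/(W-1)$. Apply Proposition 8(c). ∎

A different dissimilarity index would not help. Suppose that an index is continuous, positive for $x\ne y$, and zero for $x=y$. A function of the form (4) does not tend to zero at any point of the open orthant. So no such index satisfies $(H2)$ for all pairs $x\ne y$. If it also satisfies Assumption (I), it satisfies $(H1)$ for all such pairs only when the decision time has a constant law.

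## IV. Discussion

We asked which functions of the firing rates can govern the decision time of an observer who is not told those rates. For scale families, the answer is a power of an affine readout with nonnegative coefficients, and the attainable exponents stop just short of $1/2$. For homogeneous indices, dependence of any form already forces a nonnegative linear readout. In both cases the index increases with every firing rate, which a measure of dissimilarity cannot do.

The classification concerns exact laws. On a compact set, any continuous positive index satisfies $(H2)$ approximately if decisions are slow enough. The observer can form an estimate $\hat R$ during a time $\sqrt A$, draw $X$ from $F$, and stop at $\max(\sqrt A,\,AX/\varphi(\hat R))$, with $A$ large. For this reason, and because [1] used only 24 ordered image pairs, we do not claim to explain the rejection of the equality of means tests reported there. Proposition 8(b) and Corollary 10(d) give obstructions that need, respectively, only two rate vectors and only bounds up to constant factors.

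The policies of Proposition 5 belong to the abstract model, and we make no claim about their accuracy in a search task. We have also not classified the scale families, other than the Gamma family, that can arise after error trials are discarded.

## Appendix A. Properties of the class $\mathcal E$

We use three classical facts.

**(F1)** Let $f\not\equiv0$ be entire and of exponential type. Its indicator $h_f(\theta)=\limsup_{r\to\infty}r^{-1}\log|f(re^{i\theta})|$ equals $\max_{\zeta\in D_f}\operatorname{Re}(\zeta e^{i\theta})$ for a unique nonempty compact convex set $D_f$. If $D_f=\{0\}$, then $f$ has minimal type, meaning that $|f(z)|\le C_\epsilon e^{\epsilon|z|}$ for every $\epsilon>0$ [16, Ch. 5].

**(F2)** An entire function of minimal type that is bounded on the sides of a sector of opening at most $\pi$ is bounded in that sector. An entire function of order less than $1/2$ that is bounded on a ray is constant. Both are Phragmén–Lindelöf theorems [16, Chs. 1 and 3].

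**(F3)** If $K$ is entire of positive order, $\Phi$ is entire, and $K\circ\Phi$ has finite order, then $\Phi$ is a polynomial (Pólya [17]).

*Proof of Lemma 2.* The bound defining $\mathcal E$ gives $h_f(\theta)\le a(1-\cos\theta)$. Hence $D_f$ lies in the disc $|\zeta+a|\le a$. Every nonzero point of this disc has negative real part.

(a) If $f$ is bounded on the real axis, then $h_f(\pi)\le0$, so $D_f\subset\{\operatorname{Re}\zeta\ge0\}$. Thus $D_f=\{0\}$. By (F2), $f$ is bounded in both half-planes and is constant.

(b) The class $\mathcal E$ is invariant under complex translations, so take $z_0=0$. The symmetry gives $\omega D_f=D_f$. The orbit of any $\zeta\in D_f$ under multiplication by $\omega$ lies in the disc and sums to zero. Hence $\zeta=0$, and $f$ has minimal type. It is bounded on the rays $\omega^j(0,\infty)$, which divide the plane into sectors of opening at most $\pi$. By (F2), it is constant.

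(c) By (F2), $K$ has order at least $1/2$. By (F3), $\Phi$ is a polynomial. The order of $f$ is the degree of $\Phi$ times the order of $K$, so that degree is at most two. A quadratic is even about some point, and (b) excludes this. ∎

## Appendix B. Proof of Proposition 4

Put $H(u)=F(e^u)$. This function is nondecreasing and nonconstant on $\mathbb R$. Let $G(u,\cdot)$ be the entire extension of $R\mapsto P_R(\tau\le t_0+e^u)$. Then
$$
G(u,R)=H(u+\log\varphi(R)),\qquad u\in\mathbb R,\ R\in U. \tag{5}
$$

*Step 1: the index is analytic.* Convolve (5) in $u$ with a smooth, compactly supported probability density, and call the resulting functions $\bar G$ and $\bar H$. Both $\bar G$ and $\partial_u\bar G$ are entire in $R$.

Given $R^0\in U$, choose $u$ with $\bar H'(u+\log\varphi(R^0))>0$. Since $\bar H$ is monotone, its local inverse gives
$$
\log\varphi(R)=\bar H^{-1}(\bar G(u,R))-u
$$
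for $R$ near $R^0$. So $\varphi$ is smooth there, and differentiation yields
$$
\nabla\log\varphi=\frac{\nabla_R\bar G}{\partial_u\bar G}. \tag{6}
$$
In particular, $\varphi$ is real-analytic on $U$.

In Steps 2 to 4, fix $R^0\in U$ and $v\in(0,\infty)^n$ such that $\psi(z)=\log\varphi(R^0+zv)$ is nonconstant for real $z$ near zero. Such a line exists because $\varphi$ is nonconstant. By (6), $\psi'$ extends to a meromorphic function $q\not\equiv0$ on $\mathbb C$.

Let $Z$ be the discrete set of zeros and poles of $q$. After moving $R^0$ slightly along the line, we may assume $0\notin Z$. Then $\psi$ continues analytically along every path from $0$ in $\mathbb C\setminus Z$. Put $g(u,z)=G(u,R^0+zv)$. By Lemma 1,
$$
|g(u,z)|\le\exp\big((t_0+e^u)\|v\|_1(|z|-\operatorname{Re}z)\big). \tag{7}
$$

*Step 2: $H$ is entire.* Any branch of $\psi$ at a point $z_1\notin Z$ has a local inverse $\chi$ on a small disc $\Delta$ centred at $\psi(z_1)$. For real $u$, define
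$$
H_u(\zeta)=g(u,\chi(\zeta-u)),\qquad \zeta\in u+\Delta. \tag{8}
$$
These discs have a common radius, and their centres fill a horizontal line.

First take $z_1=0$. By (5), $H_u$ agrees with $H$ on the real diameter of its disc. The functions (8) therefore agree on overlaps and extend $H$ holomorphically to a strip. Let $|\operatorname{Im}\zeta|<b$, with $b\le\infty$, be the largest symmetric strip to which $H$ extends. The identity
$$
g(u,z)=H(u+\psi(z)) \tag{9}
$$
persists along every path on which $|\operatorname{Im}\psi|<b$.

Suppose that $b<\infty$ and that some path reaches $|\operatorname{Im}\psi|=b$. Use (8) at the first such point, with a disc of radius less than $b$. By (9), each $H_u$ agrees with $H$ on the half of its disc that lies inside the strip. Every nonempty overlap of two discs is connected and meets the strip, so the functions $H_u$ again agree on overlaps. They extend $H$ a fixed distance across one edge of the strip. Reflection extends it across the other edge, contrary to the choice of $b$.

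Thus, if $b<\infty$, every branch satisfies $|\operatorname{Im}\psi|<b$. Since a loop can be repeated, the integral of $q$ around every loop must then be real. So $\operatorname{Im}\psi$ is a single-valued bounded harmonic function on $\mathbb C\setminus Z$. Its isolated singularities are removable, and Liouville's theorem makes it constant. This contradicts $q\not\equiv0$.

Hence $H$ is entire, and (9) holds for every branch of $\psi$.

*Step 3: along the line, the index is a power of an affine function.* Suppose that $q$ has no pole. Then $\psi$ is entire, and Lemma 2(c) applied to $g(0,\cdot)=H\circ\psi$ shows that $\psi$ is affine. Its coefficients are real, so $g(0,\cdot)$ is bounded on the real axis. This contradicts Lemma 2(a). Therefore $q$ has a pole.

Suppose that a pole $z_1$ has order $k+1\ge2$. As $z\to z_1$ with $\arg(z-z_1)$ bounded, a branch satisfies $\psi(z)=A(z-z_1)^{-k}(1+o(1))$ with $A\ne0$. By Rouché's theorem, every sufficiently large complex number is a value of some branch near $z_1$. By (9), $H$ is then bounded near infinity and so is constant, which is false. All poles of $q$ are therefore simple.

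Continuing (9) around a pole of residue $r$ shows that $2\pi ir$ is a period of $H$. The periods of $H$ form a discrete group. This group is closed under conjugation because $H$ is real on $\mathbb R$. It has no nonzero real element because $H$ is monotone and nonconstant there. Adding a period to its conjugate shows that all periods are purely imaginary. So the group is $2\pi i\rho\mathbb Z$ for a real $\rho\ne0$, and every residue of $q$ lies in $\rho\mathbb Z$.

It follows that $H(\zeta)=K(e^{\zeta/\rho})$, with $K$ holomorphic on $\mathbb C\setminus\{0\}$. It also follows that $\Phi=e^{\psi/\rho}$ is single-valued and meromorphic on $\mathbb C$, with a zero or a pole at each pole of $q$. Choose the sign of $\rho$ so that $\Phi$ has a zero.

Since $g(0,\cdot)=K\circ\Phi$ is bounded near that zero, $K$ is bounded near $0$ and so is entire. A pole of $\Phi$ would make $K$ bounded near infinity as well, so $\Phi$ has no poles. Moreover, $K$ takes values in $[0,1]$ on $(0,\infty)$. Lemma 2(c) now gives
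$$
\Phi(z)=\alpha+\beta z,\qquad \alpha>0,\quad \beta\in\mathbb R\setminus\{0\}.
$$
If $\beta<0$, then $g(0,\cdot)$ is bounded on the negative axis, and by (7) on the positive axis, contrary to Lemma 2(a). Hence $\beta>0$, and in particular $K\in\mathcal E$.

*Step 4: the range of the exponent.* With $t=e^u$, inequality (7) becomes
$$
\big|K\big(t^{1/\rho}(\alpha+\beta z)\big)\big|\le\exp\big((t_0+t)\|v\|_1(|z|-\operatorname{Re}z)\big). \tag{10}
$$
For every $x\in\mathbb C$ and $t>0$, this implies
$$
\log|K(x)|\le\frac{2\|v\|_1}{\beta}(t_0+t)\big(t^{-1/\rho}|x|+\alpha\big).
$$
Let $t\downarrow0$. If $\rho<0$, or if $\rho>1$ and $t_0=0$, the limit is a bound independent of $x$. Then $K$ would be constant. Thus $\rho>0$, and $\rho>1$ requires $t_0>0$.

Next take $t=|x|^\rho$ and $\alpha+\beta z=x/|x|$ in (10). This gives $\log|K(x)|\le C(1+|x|^\rho)$. By (F2), $\rho\ge1/2$.

Suppose that $\rho=1/2$. Then $f(y)=K(y^2)$ is even, nonconstant, of exponential type, and bounded on the real axis. By (F1) and (F2), $D_f$ is a segment $[-i\sigma,i\sigma]$ with $\sigma>0$. Hence $h_f(\theta)=\sigma|\sin\theta|$. Take logarithms in (10), divide by $t$, and let $t\to\infty$:
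$$
\sigma\,\big|\operatorname{Im}\sqrt{\alpha+\beta z}\,\big|\le\|v\|_1(|z|-\operatorname{Re}z).
$$
At $z=1+i\epsilon$, the left side is of exact order $\epsilon$, while the right side is of order $\epsilon^2$. This is impossible for small $\epsilon>0$. So $\rho>1/2$.

*Step 5: from lines to the open set.* The positive number $\rho$ and the function $K$ are determined by $H$, and so do not depend on the line. By Step 3, $\varphi^{1/\rho}$ is locally affine with nonnegative slope in every direction $v\in(0,\infty)^n$. This is also true on lines where $\varphi$ is constant. The Hessian form of $\varphi^{1/\rho}$ thus vanishes on an open set of directions, and so is zero. Since $U$ is connected, $\varphi^{1/\rho}=c+w\cdot R$ with $w\ge0$ and $w\ne0$. By continuation,
$$
G(\log t,z)=K\big(t^{1/\rho}(c+w\cdot z)\big),\qquad t>0,\ z\in\mathbb C^n. \tag{11}
$$

If $c<0$, then (11) at $z=0$ shows that $K$ is bounded on the negative axis. This contradicts Lemma 2(a). Hence $c\ge0$.

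Finally, suppose that $c=0$ and $\rho<1$. Choose $v\ge0$ with $w\cdot v=1$. By Lemma 1 and (11), the function
$$
x\mapsto\exp\big((t_0+t)\,t^{-1/\rho}\|v\|_1\,x\big)K(x)
$$
has nonnegative Taylor coefficients. Letting $t\to\infty$ shows that $K$ has nonnegative coefficients. Being bounded on $(0,\infty)$, it is constant. This contradiction completes the proof. ∎

## Appendix C. Proof of Proposition 5: Achievability in Case (ii)

Fix $1/2<\rho<1$ and $c>0$. We may take $t_0=0$, since a dead time can be added afterwards. In this appendix, $N$ is the pooled train and $r=w\cdot R$ is its rate.

We first build a density from a canonical product of Lindelöf's type. The device of clearing negative coefficients with a multiplier goes back to Poincaré and Pólya.

**Lemma 11.** *There are an entire function $f$ and a constant $C$ with the following properties. On $[0,\infty)$, $f$ is a positive probability density with all moments finite. For every $x>0$ and $b\ge Cx^{\rho-1}$, all Taylor coefficients of $y\mapsto e^{by}f(x+y)$ are positive.*

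*Proof.* Since $\rho>1/2$, we can choose $\theta\in(0,\pi/2)$ with $\rho(\pi-\theta)>\pi/2$. Put $a_j=j^{1/\rho}$ and
$$
f_0(x)=\prod_{j\ge1}\Big(1-2\cos\theta\,\frac{x}{a_j}+\frac{x^2}{a_j^2}\Big).
$$
The product is entire because $\sum_j1/a_j<\infty$, and it is positive on the real axis.

For $x>0$ we have $\log f_0(x)=\sum_j\ell(jx^{-\rho})$, where $\ell(u)=\log|1-e^{i\theta}u^{-1/\rho}|^2$. The function $\ell$ is continuous and integrable on $(0,\infty)$, and it has only two intervals of monotonicity. Its Riemann sums therefore converge to its integral. Now
$$
\int_0^\infty\log(1+zu^{-1/\rho})\,du=\frac{\pi z^\rho}{\sin\pi\rho},\qquad|\arg z|<\pi,
$$
as follows by integration by parts for $z>0$ and then by continuation. Taking $z=-e^{i\theta}$, we obtain
$$
\lim_{x\to\infty}x^{-\rho}\log f_0(x)=\frac{2\pi\cos(\rho(\pi-\theta))}{\sin\pi\rho}<0.
$$
So $f_0$ can be normalised to a density $f$ on $[0,\infty)$ with all moments finite.

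Fix $x>0$ and write $a_je^{i\theta}-x=s_je^{i\beta_j}$ with $s_j>0$. Then $\theta\le\beta_j<\pi$ and $s_j\ge(a_j+x)\sin(\theta/2)$. Moreover,
$$
\frac{f(x+y)}{f(x)}=\prod_{j\ge1}\Big(1-2\cos\beta_j\,\frac{y}{s_j}+\frac{y^2}{s_j^2}\Big).
$$
Choose $B>0$ with $2\cos\theta+1/B<2$, and multiply the $j$th factor by $e^{By/s_j}$. The coefficient of $y^k$ in the result is
$$
\frac{(B/s_j)^k}{k!}\Big[1-\Big(2\cos\beta_j+\frac1B\Big)\frac kB+\frac{k^2}{B^2}\Big]>0.
$$
Each modified factor has constant term $1$, and their product converges locally uniformly. Hence $e^{by}f(x+y)$ has positive coefficients whenever $b\ge\sum_jB/s_j$. Finally,
$$
\sum_j\frac B{s_j}\le\frac B{\sin(\theta/2)}\int_0^\infty\frac{du}{u^{1/\rho}+x}=Cx^{\rho-1}.
$$
This proves the lemma. ∎

Let $S(x)=1-\int_0^xf(u)\,du$, which is entire. For $x>0$ and $y\ge0$,
$$
e^{by}S(x+y)=\int_x^\infty e^{by}f(x'+y)\,dx'.
$$
Since $x^{\rho-1}$ is decreasing, Lemma 11 and Tonelli's theorem show that $e^{by}S(x+y)$ also has positive coefficients in $y$ when $b\ge Cx^{\rho-1}$.

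Put $\gamma(t)=(\epsilon t)^{1/\rho}$, where $\epsilon=c^{1-\rho}/C$. We shall realise the survival function $S(\gamma(t)(c+r))$. Define coefficients $q_k$ and $p_k$ by
$$
e^{tr}S\big(\gamma(t)(c+r)\big)=\sum_{k\ge0}q_k(t)r^k, \tag{12}
$$
$$
e^{tr}\gamma'(t)(c+r)f\big(\gamma(t)(c+r)\big)=\sum_{k\ge0}p_k(t)r^k.
$$
For $t>0$, take $x=c\gamma(t)$, $y=r\gamma(t)$ and $b=t/\gamma(t)$. Our choice of $\epsilon$ gives $b=Cx^{\rho-1}$. Therefore $q_k(t)>0$ and $p_k(t)>0$ for all $k$.

All these coefficients are continuous on $[0,\infty)$. Differentiating (12) gives
$$
q_k'=q_{k-1}-p_k,\qquad q_{-1}=0,\qquad q_k(0)=\mathbf 1\{k=0\}. \tag{13}
$$

> **Policy.** Put $\mu_k(t)=p_k(t)/q_k(t)$. Draw a unit exponential variable $\xi$ from the seed. Stop at the first time $t$ at which $\int_0^t\mu_{N(u)}(u)\,du\ge\xi$.

This policy does not use $r$. The integral is almost surely finite, because $\mu_0$ is continuous on $[0,\infty)$, the other $\mu_k$ are continuous on $(0,\infty)$, and the first spike occurs at a positive time.

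Integrating over the spike times, we find $P_R(\tau>t,N(t)=k)=e^{-tr}r^k\tilde q_k(t)$, where
$$
\tilde q_0(t)=e^{-\int_0^t\mu_0},\qquad
\tilde q_k(t)=\int_0^t\tilde q_{k-1}(u)\,e^{-\int_u^t\mu_k}\,du\quad(k\ge1). \tag{14}
$$
By (13), $q_k'=q_{k-1}-\mu_kq_k$. Solve this equation on $[\delta,t]$ and let $\delta\downarrow0$. For $k\ge1$, the boundary term is at most $q_k(\delta)$ and tends to zero. Thus the functions $q_k$ also satisfy (14), and $\tilde q_k=q_k$ by induction.

Summing over $k$ and using (12), we obtain
$$
P_R(\tau>t)=S\big(\gamma(t)(c+r)\big)=S\Big(\big(\epsilon\,t\,\varphi(R)\big)^{1/\rho}\Big).
$$
This is (1) with $F(y)=1-S((\epsilon y)^{1/\rho})$, which has finite mean by Lemma 11. ∎

## Appendix D. Proof of Proposition 9

A function with a rational power is algebraic. We use the facts that algebraic functions form a field closed under differentiation, and that $L=\log(x_1/y_1)$ is not algebraic. Work in a ball on which $x_1\ne y_1$ and only one of the two formulas for $\tilde D$ applies.

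For $a$ and $\tilde D$, restrict to a generic line on which only $x_1$ varies. On this line, $a-x_1L$ and $b+y_1L$ are affine in $x_1$. So $a$ and $b$ have degree one in $L$ over $\mathbb R(x_1)$. The first formula for $\tilde D$ has a numerator of degree two in $L$ and a denominator of degree at most one. Each index is thus a nonconstant rational function of $L$ over $\mathbb R(x_1)$. If it were algebraic, $L$ would be algebraic too.

For $\mathcal C$, the objective has a negative second derivative in $\sigma$ and vanishes at both endpoints. Its maximiser $\sigma=\sigma(x,y)$ therefore lies in $(0,1)$ and is analytic. Put $\gamma=x_1^\sigma y_1^{1-\sigma}$. By the envelope theorem,
$$
P:=x_1\frac{\partial\mathcal C}{\partial x_1}=\sigma(x_1-\gamma),\qquad
Q:=y_1\frac{\partial\mathcal C}{\partial y_1}=(1-\sigma)(y_1-\gamma).
$$
Suppose that $\mathcal C$ is algebraic. Then so are $P$ and $Q$. The identity
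$$
(1-\sigma)P-\sigma Q=\sigma(1-\sigma)(x_1-y_1)
$$
is a quadratic equation for $\sigma$ with nonzero leading coefficient. Hence $\sigma$ is algebraic, and so is $\gamma=x_1-P/\sigma$.

Differentiate $\sigma L=\log(\gamma/y_1)$ in any variable. The result shows that $(\partial\sigma)L$ is algebraic, which forces $\partial\sigma=0$. So $\sigma$ is constant on the ball. With this constant $\sigma\in(0,1)$, the first-order condition
$$
\sum_m\Big(x_m-y_m-x_m^\sigma y_m^{1-\sigma}\log\frac{x_m}{y_m}\Big)=0
$$
holds on the ball, and hence on the whole orthant by analyticity. Its left side tends to infinity as $x_1\to\infty$, a contradiction. ∎
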